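# Zero-crossing reset loops with strictly proper linear plants are well posed for almost every continuous reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reset control systems without time regularization are known to have unique solutions only for special inputs, namely Bohl functions. This work treats general inputs, for single-input single-output loops with a strictly proper linear plant and a zero-crossing resetting law. Reset instants are allowed to accumulate. It is first shown that a smooth reference can leave a Clegg integrator loop with no solution, or with two. For full reset and right reset compensators, a Denjoy–Carleman class of inputs guarantees existence and uniqueness exactly when it is quasianalytic, and for quasianalytic inputs continuous dependence is characterized. The main result is that sensor noise restores well-posedness. Fix any reset compensator, a continuous reference, a locally bounded disturbance, and an initial condition with nonzero error. Let the noise be white noise passed through a strictly proper rational filter whose relative degree does not exceed that of the plant. Then, almost surely, the loop has exactly one solution. On bounded intervals it moves by $O(\varepsilon)$ under every perturbation of size $\varepsilon$, and it is the limit of the sampled and time-regularized implementations. For full reset and right reset compensators with smooth inputs, the filter may have any relative degree.

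**Keywords:** Reset control systems, impulsive dynamical systems, well-posedness, regularization by noise.

## I. Introduction

A reset compensator is a linear compensator that clears some of its states whenever the control error vanishes. The idea is due to Clegg [2]. It was turned into a design method by Horowitz and Rosenbaum [3], and was later studied systematically in [4], [5].

Hadamard's questions about such a loop are whether a solution exists, whether it is unique, and whether it varies continuously with the data. Two modeling frameworks have given partial answers. Hybrid inclusions (HI) [6], [7] provide robustness to small perturbations, but allow several solutions from one initial condition. Impulsive dynamical systems (IDS) keep the model deterministic, but restrict the inputs. Both often use time regularization, which forbids resets for a short time after each reset.

The closest earlier work is that of Baños, Mulero, Barreiro and Davó [1], in the IDS framework. For Bohl inputs, they give a subspace test for the reset instants to be well defined, and show that full reset and right reset compensators always pass it. They obtain continuous dependence on the initial condition along solutions whose crossings are all transversal. From this they deduce insensitivity to sensor noise produced by a fixed finite-dimensional exosystem.

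The restriction on inputs has persisted. The closed-loop frequency analysis of [9] invokes Bohl inputs to obtain a unique solution. The HI model of the zero-crossing law in [8] uses exosystems and time regularization, and is nondeterministic. Heemels et al. [10] have recently given conditions for existence and completeness for hybrid inclusions with prescribed inputs, but their subject is not uniqueness.

Real sensor noise is not a Bohl function. It can make the error vanish infinitely often in a bounded interval, and transversality then has no meaning. This work asks whether the original resetting law still defines a well-posed system. For a single-input single-output loop with a strictly proper linear plant, the contributions are the following.

- For full reset and right reset compensators, existence and uniqueness hold for all inputs in a Denjoy–Carleman class if the class is quasianalytic. In every other such class, both fail for a Clegg integrator controlling an integrator (Theorem III.1).
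- For the same compensators and quasianalytic inputs, a necessary and sufficient condition is given for robustness to arbitrary small perturbations (Theorem IV.1).
- For every reset compensator, a condition is given that implies uniqueness and Lipschitz dependence while allowing infinitely many resets in bounded time (Theorem IV.2).
- If the initial error is nonzero and the sensor has Gaussian noise with a rational shaping filter, a solution satisfying that condition exists almost surely (Theorem V.1, the main result). This holds for every compensator and every continuous reference if the relative degree of the filter is at most that of the plant. It holds for any relative degree with full reset or right reset and smooth inputs.
- Consequently, for each initial condition and disturbance, every such loop is well posed for a prevalent set of continuous references (Corollary V.1). This includes the loops that fail the test of [1].

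Several ideas have precedents elsewhere. In impact mechanics, uniqueness fails for smooth forces and holds for analytic ones; see Ballard [11] and the history in [12]. Bertoin [12] proved uniqueness in law for an inelastic impact driven by white noise, and the interlacing construction in the Appendix is analogous to the example in his Section 4. The nonexistence example has the logical form of Yablo's paradox [15].

Uniqueness in Theorem V.1 is meant path by path, as in Davie [13], whose drift depends only on time and the current state. Here the feedback is a discontinuous functional of the past. For such feedback, noise does not in general produce a solution determined by the noise path [14].

Section II defines solutions for general inputs. Section III deals with existence and uniqueness, Section IV with continuous dependence, and Section V with sensor noise. The proofs do not use the results of [1].

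## II. Reset control systems with general inputs

### A. Notation and Background

The Euclidean norm is $|\cdot|$, and $\|f\|_I=\sup_I|f|$. The length of an interval $I$ is $|I|$. Convolution is $(f\ast g)(t)=\int_0^tf(t-s)g(s)\,ds$.

Let $1=M_0\le M_1\le\cdots$ satisfy $M_j^2\le M_{j-1}M_{j+1}$. The *Denjoy–Carleman class* $\mathcal C\{M\}$ consists of the $f\in C^\infty[0,\infty)$ such that, for each $T$, there is a $K$ with $\|f^{(j)}\|_{[0,T]}\le K^{j+1}M_j$ for all $j$.

The class is *quasianalytic* if $\sum_jM_{j-1}/M_j=\infty$. In that case the Denjoy–Carleman theorem [16, Thm. 1.3.8] says that a member whose derivatives of all orders $j\ge0$ vanish at one point is identically zero. Every class contains the Bohl functions. The choice $M_j=j!$ gives the analytic functions. The Gevrey classes $M_j=(j!)^p$, $p>1$, are not quasianalytic.

### B. Reset control systems and their solutions

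The plant and the base compensator are

$$\dot x_p=A_px_p+B_p(u+d),\quad y=C_px_p,\qquad \dot x_r=A_rx_r+B_re,\quad u=C_rx_r+D_re,$$

with scalar error $e=r-y$. Their transfer functions are $P\not\equiv0$ and $R_b$, and $P$ has relative degree $\nu\ge1$. Throughout, $r$ is continuous and $d$ is measurable and locally bounded. Sensor noise is included in $r$.

Write $x=(x_p,x_r)=(z,v)$, where $v$ collects the compensator states that are reset, and let $A_R(z,v)=(z,0)$. The closed-loop base system is

$$\dot x=Ax+b(t),\qquad e=r+Cx. \tag{1}$$

Here $b$ is a fixed linear function of $(r,d)$, and $Cx$ depends only on $z$. Solutions of (1) are called *base solutions*.

Following [1], the compensator is *right reset* if its non-reset states do not drive $v$. The base equation for $v$ is then $\dot v=A_{22}v+B_2e$. Full reset is regarded as a case of right reset.

For a closed set $Z$ of times, let $J_Z(s,t)=A_R$ if $Z$ meets $[s,t]$, and let it be the identity otherwise. Clearing $v$ at all times in $Z$ gives

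$$x(t)=J_Z(0,t)x_0+\int_0^tJ_Z(s,t)\big(Ax(s)+b(s)\big)\,ds. \tag{2}$$

For given $Z$, this is a linear Volterra equation with a bounded kernel, and it has a unique locally bounded solution. The following properties are immediate.

- Equation (2) can be restarted from $x(a)$ at any time $a$, because $A_R^2=A_R$.
- The state $v$ vanishes on $Z$, and $x$ obeys (1) on $[a,t]$ whenever $Z$ misses $(a,t]$.
- By Gronwall's inequality, $|x|$ and $|Ax+b|$ have a bound $L$ on $[0,T]$ that does not depend on $Z$. Hence $|x(t)-J_Z(s,t)x(s)|\le L(t-s)$. In particular $z$ is Lipschitz, and $e$ has a modulus of continuity that does not depend on $Z$.

**Definition II.1 (solution).** *A solution of the reset control system is a locally bounded $x$ that satisfies (2) with $Z=\{t:e(t)=0\}$. A jump instant is a time $t$ with $x(t)\ne x(t^-)$, where $x(0^-):=x_0$.*

Every IDS solution in the sense of [1] becomes a solution in this sense when it is made right-continuous. Definition II.1 also allows the resets to accumulate.

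For a solution $x$, let $\tilde e_a$ denote the error of the base solution passing through $x(a)$ at time $a$. This is the error that would be observed if no reset took place after $a$.

## III. Existence and uniqueness of solutions

### A. A smooth reference without a solution

*Example III.1.* Let a Clegg integrator control an integrator, so that $\dot y=v$ and $\dot v=e$ between resets. Take $x_0=0$ and $d=0$. For a continuous $g$ with $g(0)=0$, let

$$r(t)=g(t)+\int_0^t(t-s)g(s)\,ds.$$

Let $\gamma(t)$ be the last zero of $e$ in $[0,t]$. Then $v(t)=\int_0^te-m(t)$, where $m(t)=\int_0^{\gamma(t)}e$ is the amount discarded by resets. Solving the linear part of the loop shows that a continuous $e$ is the error of a solution if and only if

$$e=g+\cos\ast\, m,\qquad m(t)=\int_0^{\gamma(t)}e. \tag{3}$$

Suppose that $g\ge0$, that $\int_0^tg>0$ for all $t>0$, and that the positive zeros of $g$ accumulate at $0$. A smooth instance is $g(t)=\exp(-1/t)\sin^2(1/t)$. Then *there is no solution on any interval $[0,T]$ with $T>0$*.

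To see this, assume $T\le1$. By (3), the negative part of $e$ satisfies $e_-(t)\le\int_0^t\int_0^se_-$, so $e_-=0$. Thus $m$ is nonnegative and nondecreasing, and $e\ge g$.

If $e(t_0)=0$ with $t_0>0$, then $m(t_0)\ge\int_0^{t_0}g>0$, and (3) gives $e>0$ on $(t_0,T]$. So $e$ has at most one positive zero. It follows that $m=0$ and $e=g$ near $0$. But $g$ has infinitely many zeros there, which is a contradiction.

In words, each zero of $g$ triggers a reset exactly when no earlier zero has done so.

### B. Full reset and right reset compensation

With right reset, a small error can only produce small resets. The next statement makes this precise. It is given in a perturbed form for later use.

**Proposition III.1.** *For a right reset compensator there are constants $c_0>0$ and $h_0\in(0,1]$, with $c_0h_0^2\le\frac12$, such that the following holds. Let $x$ satisfy (2) with any closed set $Z$, and with a forcing term within $\varepsilon\ge0$ of $b$. Put $e=r+Cx$, and let $\tilde x=(\tilde z,\tilde v)$ be a base solution with error $\tilde e$. If $I=[a,a+h]$, $h\le h_0$ and $\theta\in I$, then*

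$$\|e-\tilde e\|_I\le c_0h^2\min\{\|e\|_I,\|\tilde e\|_I\}+c_0\big(\varepsilon+|v(a)|+|\tilde v(\theta)|+|z(\theta)-\tilde z(\theta)|\big). \tag{4}$$

**Proof.** The $v$-component of $Ax+b$ is $A_{22}v+B_2e$. For $h\le1$, Gronwall's inequality gives

$$\|v\|_I\le c\big(|v(a)|+\varepsilon+h\|e\|_I\big),\qquad \|\tilde v\|_I\le c\big(|\tilde v(\theta)|+h\|\tilde e\|_I\big).$$

The difference $z-\tilde z$ solves a linear equation driven by $v-\tilde v$ and by the perturbation. Therefore

$$\|e-\tilde e\|_I\le c\big(|z(\theta)-\tilde z(\theta)|+\varepsilon+h\|v-\tilde v\|_I\big).$$

This is (4) with $\|e\|_I+\|\tilde e\|_I$ in place of the minimum. That sum is at most twice the minimum plus $\|e-\tilde e\|_I$, and for small $h$ the last term is absorbed on the left. $\square$

**Proposition III.2.** *For a right reset compensator, let $x$ be a solution on $[0,t_\infty)$ whose error has zeros $\tau_j\uparrow t_\infty<\infty$. Then $x$ extends to a solution on $[0,t_\infty]$ with $v(t_\infty)=0$. If $\tilde e_{t_\infty}$ is of class $C^k$, its derivatives of orders $0,\dots,k$ vanish at $t_\infty$.*

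**Proof.** Add $t_\infty$ to $Z$ and solve (2). By continuity $e(t_\infty)=0$, which gives the extension.

Put $\tilde e=\tilde e_{t_\infty}$ and $I_j=[\tau_j,t_\infty]$. Inequality (4), with $\theta=t_\infty$, gives $|\tilde e(\tau_j)|\le c_0|I_j|^2\|\tilde e\|_{I_j}$ for large $j$. If one of the stated derivatives were nonzero, Taylor's formula would give $|\tilde e(\tau_j)|/\|\tilde e\|_{I_j}\to1$, which is incompatible with this bound. $\square$

### C. A necessary and sufficient condition on the input class

**Theorem III.1.**

*(a) Let $\mathcal C\{M\}$ be quasianalytic, let $r,d\in\mathcal C\{M\}$, and let the compensator be right reset. For each $x_0$ there is a solution on $[0,\infty)$, and every solution from $x_0$ is a restriction of it. Either the zeros of $e$ form a locally finite set, or there is a $\tau$ such that $e$ has finitely many zeros before $\tau$, and $e$ and $v$ vanish on $[\tau,\infty)$.*

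*(b) Let $\mathcal C\{M\}$ not be quasianalytic. For the loop of Example III.1, the class contains a reference with no solution on any $[0,T]$, $T>0$. It also contains a reference with two different solutions on $[0,\frac12]$.*

**Proof.** (a) Base solutions satisfy $x^{(j)}=A^jx+\sum_{i<j}A^{j-1-i}b^{(i)}$, so their errors belong to $\mathcal C\{M\}$.

The value $x(0)$ is determined by $x_0$. Suppose the solution is determined up to time $\tau$. If $e(\tau)\neq0$, it must follow (1) until the next zero. If $e(\tau)=0$, then $v(\tau)=0$, and by (4) every continuation satisfies

$$|e(t)-\tilde e_\tau(t)|\le\tfrac12\|\tilde e_\tau\|_{[\tau,t]},\qquad \tau\le t\le\tau+h_0. \tag{5}$$

By quasianalyticity there are two cases.

- *$\tilde e_\tau\equiv0$.* The base solution has $\tilde v\equiv0$, so it is a continuation to $[\tau,\infty)$. Repeated use of (5) shows that every continuation has $e\equiv0$, and therefore equals this one.
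- *$\tilde e_\tau$ has a zero of finite order at $\tau$.* Then $|\tilde e_\tau|$ is strictly increasing just after $\tau$. The base solution is a continuation up to its next zero. By (5), every continuation has $e\neq0$ just after $\tau$, so it equals this one.

This procedure covers $[0,\infty)$ unless it produces consecutive zeros $\tau_j\uparrow t_\infty<\infty$. In that event, Proposition III.2 and quasianalyticity give $\tilde e_{t_\infty}\equiv0$. Then (4) gives $e=0$ on $[\tau_j,t_\infty]$ for large $j$. This is false, because $e\ne0$ on $(\tau_j,\tau_{j+1})$.

(b) See Proposition A.2 in the Appendix. $\square$

## IV. Continuous dependence on the data

### A. Definition and motivating examples

Changes in the data and imperfect detection of zero crossings will be handled together.

**Definition IV.1 ($\varepsilon$-solution).** *An $\varepsilon$-solution on $[0,T]$ is a function $x^\ast=(z^\ast,v^\ast)$ that satisfies (2) with a closed set $Z^\ast$, an initial condition within $\varepsilon$ of $x_0$, and a forcing term uniformly within $\varepsilon$ of $b$. In addition, with $e^\ast=r+Cx^\ast$:*

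*(i) $|e^\ast|\le\varepsilon$ on $Z^\ast$;*

*(ii) $Z^\ast$ meets every interval on which $e^\ast$ takes both a value above $\varepsilon$ and a value below $-\varepsilon$.*

*Example IV.1.* Let $\omega$ be a modulus of continuity of $e^\ast$ that is valid for every $Z^\ast$.

1. *Perturbed data.* A solution whose data $x_0,r,d$ are changed by at most $\varepsilon$ is an $O(\varepsilon)$-solution.
2. *Sampled detection.* Reset at $t=kh$ whenever $e^\ast(t-h)e^\ast(t)\le0$. Then $|e^\ast|\le\omega(h)$ at each reset. If $e^\ast(s)$ and $e^\ast(t)$ have opposite signs and exceed $\omega(h)$ in modulus, the latest samples at these two times have opposite signs. So this is an $\omega(h)$-solution. With additional measurable sensor noise bounded by $\varepsilon$, it is an $(\omega(h)+O(\varepsilon))$-solution.
3. *Time regularization.* Ignore zeros that occur less than $h$ after a reset. If a reset-free interval $[s,t]$ contains a zero, then $s$ lies within $h$ of a reset, so $|e^\ast(s)|\le\omega(h)$. This is again an $\omega(h)$-solution.

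For $\varepsilon>0$, an $\varepsilon$-solution on $[0,T]$ can be continued to any longer bounded interval. To do so, add a reset at $T$ if $|e^\ast(T)|\le\varepsilon$, and afterwards use sampled detection with $\omega(h)\le\varepsilon$.

Since jumps move in time under perturbation, the reset states are compared in $L^1$:

$$\operatorname{dist}_T(x,x^\ast)=\|z-z^\ast\|_{[0,T]}+\int_0^T|v-v^\ast|\,dt.$$

**Definition IV.2 (robustness).** *A solution $x$ on $[0,\infty)$ is robust if, for each $T$, the supremum of $\operatorname{dist}_T(x,x^\ast)$ over all $\varepsilon$-solutions tends to zero as $\varepsilon\to0$. It is Lipschitz robust if, for each $T$, this supremum is $O(\varepsilon)$.*

**Proposition IV.1.** *A robust solution is the only solution with its data on every interval $[0,T]$. If it is Lipschitz robust and $e(0)e(T)\ne0$, then the Hausdorff distance between the trajectories $x([0,T])$ and $x^\ast([0,T])$ is $O(\sqrt\varepsilon)$, uniformly over $\varepsilon$-solutions.*

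**Proof.** A second solution is an $\varepsilon$-solution for every $\varepsilon$. It therefore has the same $z$, hence the same zero set, and by (2) it equals $x$.

For the second claim, put $\sigma=\sqrt\varepsilon$. For small $\varepsilon$, neither arc is reset within $2\sigma$ of $0$ or $T$. Fix one of the two arcs and a time $t$.

If $t\ge\sigma$ and the arc has no reset in $[t-\sigma,t]$, let $I$ be this interval. Otherwise let $I=[t,t+\sigma]$. In the latter case, either $I$ contains no reset, or the reset state at $t$ has size at most $L\sigma$.

In all cases the arc stays within $2L\sigma$ of its value at $t$ throughout $I$. Also, $I$ contains a point at which $|x-x^\ast|=O(\varepsilon/\sigma)$. $\square$

Lipschitz robustness thus gives continuous dependence in the Hausdorff metric used in [1].

### B. A necessary and sufficient condition for quasianalytic inputs

**Theorem IV.1.** *Under the assumptions of Theorem III.1(a), the solution is robust if and only if $0$ is not a jump instant and, at every positive jump instant, the first nonzero left derivative of $e$ has odd order.*

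**Proof.** Just before a jump instant $\tau>0$, the error equals a base error that is not identically zero. The order in the statement is therefore finite, and it is odd exactly when that base error changes sign at $\tau$.

*(only if)* Suppose the condition fails at a jump instant $\tau\ge0$. Omit that reset and follow (1) for a short time. The error does not change sign near $\tau$, so the result is a $0$-solution. Its reset state differs from $v$ on an interval, so $x$ is not robust.

*(if)* Take a sequence of $\varepsilon$-solutions with $\varepsilon\to0$, continued to $[0,T+2]$. They are uniformly bounded and the $z^\ast$ are uniformly Lipschitz. It therefore suffices to prove $x^\ast\to x$ at all but finitely many points of $[0,T]$. Two steps are alternated.

*Reaching a zero.* Suppose $e(a)\neq0$ and $x^\ast(a)\to x(a)$, and let $\tau$ be the next zero of $e$. Until its first reset after $a$, the arc $x^\ast$ is within $o(1)$ of the base solution through $x(a)$. By (i), for small $\varepsilon$ this reset does not occur in any given compact subset of $[a,\tau)$. So $x^\ast\to x$ on $[a,\tau)$, and nothing remains to be proved if $\tau>T$.

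Otherwise there are times $\tau^\ast\to\tau$ with $x^\ast(\tau^\ast)\to x(\tau)$. If $\tau$ is not a jump instant, let $\tau^\ast$ increase to $\tau$ slowly enough. If it is a jump instant, $\tilde e_a$ changes sign there. By (ii), the first reset time after $a$ then tends to $\tau$, and it serves as $\tau^\ast$.

*Leaving a zero.* Suppose $e(\tau)=0$, $\tau^\ast\to\tau$ and $x^\ast(\tau^\ast)\to x(\tau)$. Let $\tilde x$ be the base solution through $x(\tau)$.

If $\tilde e_\tau\equiv0$, then $\tilde v\equiv0$, and $\tilde x$ satisfies (2) for every closed set, in particular for $Z^\ast$. Gronwall's inequality gives $x^\ast\to\tilde x=x$ after $\tau$.

Otherwise choose $h\le h_0/2$ such that $|\tilde e_\tau|$ is strictly increasing on $[\tau,\tau+h]$, and fix $\sigma\in(0,h)$. Applying (4) on $[\tau^\ast,t]$ with $\theta=\tau^\ast$ gives

$$|e^\ast(t)-\tilde e_\tau(t)|\le\tfrac12|\tilde e_\tau(t)|+o(1),\qquad \tau+\sigma\le t\le\tau+h,$$

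uniformly in $t$. By (i), $Z^\ast$ eventually misses this interval.

Moreover, $|x^\ast-x|\le2L\sigma+o(1)$ at time $\tau+\sigma$. Hence $\limsup|x^\ast-x|\le c\sigma$ on $[\tau+\sigma,\tau+h]$, with $c$ independent of $\sigma$. Letting $\sigma\to0$ gives convergence on $(\tau,\tau+h]$.

If $e(0)\ne0$, begin with the first step. If $e(0)=0$, then $v_0=0$ by assumption, and one begins with the second step and $\tau^\ast=0$. By Theorem III.1(a), finitely many steps cover $[0,T]$. $\square$

The failure at a positive jump instant of even order is caused by actual sensor noise. Let $\varphi\ge0$ be a narrow smooth bump at that instant. The noise $\pm\varepsilon(1+PR_b)\varphi$ adds $\pm\varepsilon\varphi$ to the base error, and with the appropriate sign it removes the reset.

### C. A sufficient condition for Lipschitz dependence

From now on the compensator is arbitrary unless stated otherwise. Equation (2) depends on the resets only through the answers to one question: does $e$ vanish somewhere in $[s,t]$? The following quantity measures the pairs $(s,t)$ for which a small perturbation could change the answer.

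For a continuous $g$ on a compact interval $I$, let $N_g(I,\delta)$ be the area of the set

$$\Big\{(s,t)\in I^2:\ s<t,\ \ \big|\min_{[s,t]}g\big|\le\delta\ \text{ or }\ \big|\max_{[s,t]}g\big|\le\delta\Big\},$$

and put $\Lambda(g,I)=\limsup_{\delta\downarrow0}N_g(I,\delta)/\delta$. Both quantities increase with $I$.

**Definition IV.3 (regular solution).** *A solution on $[0,\infty)$ is regular if there are arbitrarily large $T$ with the following property. For every $\eta>0$ there is a partition $0=a_0<\dots<a_m=T$, with all $e(a_i)\ne0$, such that each piece $[a,\bar a]$ containing a zero of $e$ satisfies*

$$\Lambda(\tilde e_a,[a,\bar a])<\infty,\qquad \Lambda(e,[\tau,\bar a])<\eta, \tag{6}$$

*where $\tau$ is the first zero of $e$ in that piece.*

*Example IV.2.* Suppose that base errors are $C^1$, that $e(0)\ne0$, and that the zeros of $e$ form a locally finite set. Suppose also that both one-sided derivatives of $e$ are nonzero at every zero. Then the solution is regular.

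Indeed, enclose each zero $\tau$ in a short piece $[a,\bar a]$. A pair counted by $N_{\tilde e_a}([a,\bar a],\delta)$ has an endpoint within $O(\delta)$ of $\tau$. A pair counted by $N_e([\tau,\bar a],\delta)$ has $s\le\tau+O(\delta)$. So the first quantity in (6) is finite, and the second is $O(\bar a-\tau)$.

**Theorem IV.2.** *For every reset compensator, a regular solution is Lipschitz robust.*

**Proof.** Since $\varepsilon$-solutions can be continued, it suffices to consider $T$ as in Definition IV.3. Constants $c,c_1$ depend only on the system, on $T$, and on the bound $L$ for $x$. Take the partition for $\eta=1/(2c_1)$, where $c_1$ is the constant in (9) below. Constants $K,K_0,K_1$ may also depend on the partition. Throughout, $\varepsilon$ is small, with a threshold that does not depend on $x^\ast$.

Put $\Delta=|x-x^\ast|$. Since $e(0)\neq0$, we have $\Delta(0)\le\varepsilon$. By induction on the pieces, it suffices to show that $\Delta(a)=O(\varepsilon)$ implies

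$$\|z-z^\ast\|_{[a,\bar a]}+\int_a^{\bar a}\Delta+\Delta(\bar a)=O(\varepsilon). \tag{7}$$

*Step 1: the first reset.* Let $\tau^\ast$ be the first point of $Z^\ast$ in the piece, or $\infty$ if there is none. Before $\tau^\ast$, the arc $x^\ast$ is within $O(\varepsilon)$ of the base solution through $x(a)$. Thus $|e^\ast-\tilde e_a|\le K_0\varepsilon$ on $[a,\min(\tau^\ast,\bar a)]$. If $e$ has no zero in the piece, then (i) forces $\tau^\ast=\infty$, and (7) follows.

Otherwise assume, by symmetry, that $e(a)>0$, and put $\delta=(K_0+1)\varepsilon$. Let $\alpha$ be the first time in the piece at which $\tilde e_a\le\delta$. Let $\beta$ be the infimum of the times in the piece at which $\tilde e_a<-\delta$, or $\bar a$ if there are none. Then $\alpha\le\tau\le\beta$.

For $a<s<\alpha<t<\beta$, the minimum of $\tilde e_a$ on $[s,t]$ lies in $[-\delta,\delta]$. The first condition in (6) therefore gives

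$$(\alpha-a)(\beta-\alpha)\le K\delta.$$

As $\alpha-a$ is bounded away from zero, $\beta-\alpha\le K\varepsilon$. In particular $\beta<\bar a$. Now (i) excludes $\tau^\ast<\alpha$, and (ii) excludes $\tau^\ast>\beta$. Hence $|\tau-\tau^\ast|\le K\varepsilon$.

*Step 2: all later resets.* Let $\chi(s,t)=1$ if $J_Z(s,t)\neq J_{Z^\ast}(s,t)$, and $\chi(s,t)=0$ otherwise. Subtracting the two equations (2), restarted at $a$, gives

$$\Delta(t)\le K\varepsilon+\|A\|\int_a^t\Delta+L\chi(a,t)+L\int_a^t\chi(s,t)\,ds.$$

Define the continuous function $\delta(t)=\varepsilon+\|e-e^\ast\|_{[a,t]}$. The pairs $a\le s<t'\le t$ are of three kinds.

- If $s\le\min(\tau,\tau^\ast)$, then $\chi(s,t')=1$ only when $t'$ lies between $\tau$ and $\tau^\ast$.
- The pairs with $s$ between $\tau$ and $\tau^\ast$ have area at most $K\varepsilon$.
- Suppose $s\ge\tau$, and that the pair is not counted by $N_e([\tau,\bar a],\delta(t))$. Then either $|e|>\delta(t)$ throughout $[s,t']$, or $e$ takes values there above $\delta(t)$ and below $-\delta(t)$. In the first case, (i) shows that neither $Z$ nor $Z^\ast$ meets $[s,t']$. In the second case, (ii) shows that both do. So $\chi(s,t')=0$.

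Integration and Gronwall's inequality now give

$$\int_a^t\Delta\le K\varepsilon+c\,N_e([\tau,\bar a],\delta(t)). \tag{8}$$

The component $z$ is never reset, so $|z(t)-z^\ast(t)|\le K\varepsilon+\|A\|\int_a^t\Delta$. Consequently

$$\delta(t)\le K_1\varepsilon+c_1N_e([\tau,\bar a],\delta(t)). \tag{9}$$

By the second condition in (6), there is a $\delta_0>0$ such that $N_e([\tau,\bar a],\delta)\le\delta/(2c_1)$ for $0<\delta\le\delta_0$. Thus $\delta(t)\le\delta_0$ implies $\delta(t)\le2K_1\varepsilon$.

For small $\varepsilon$, both $\delta(a)$ and $2K_1\varepsilon$ are less than $\delta_0$. By continuity, $\delta(t)\le2K_1\varepsilon$ on the whole piece. With (8), this bounds the first two terms of (7).

*Step 3: the endpoint.* Since $e(\bar a)\ne0$ and $|e-e^\ast|=O(\varepsilon)$, there is a fixed interval ending at $\bar a$ that misses $Z\cup Z^\ast$. For every $s$ in it, $\Delta(\bar a)\le c(\Delta(s)+\varepsilon)$. Averaging over $s$ bounds the last term of (7). $\square$

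## V. Well-posedness under sensor noise

Let $W$ be a standard Brownian motion. Let $G\not\equiv0$ be a real, strictly proper, rational transfer function with relative degree $q\ge1$ and impulse response $k$. The sensor noise is

$$n(t)=\int_0^tk(t-s)\,dW(s)=k(0)W(t)+(\dot k\ast W)(t)=:(\mathcal GW)(t). \tag{10}$$

The last expression makes sense for every continuous path starting at zero. This noise is the output of a finite-dimensional exosystem, as in [1], but the exosystem is now driven by white noise. Its intensity may be arbitrarily small.

### A. Typical levels of a continuous function

Call a continuous $g$ *tame* on a compact interval $I$ if $\Lambda(g,I)<\infty$ and

$$\lim_{h\downarrow0}\ \sup\{\Lambda(g,I'):\ I'\subset I,\ |I'|\le h\}=0.$$

By monotonicity, countably many $\delta$, $h$ and $I'$ suffice in this definition. The tame functions therefore form a Borel subset of $C(I)$.

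**Proposition V.1.** *For every continuous $g$ on $I$, the function $g+\lambda$ is tame for Lebesgue almost every $\lambda\in\mathbb R$.*

**Proof.** Consider area measure on $\{(s,t)\in I^2:0<t-s\le2^{-j}|I|\}$. Let $\mu_j$ be the sum of its images under the maps $(s,t)\mapsto-\min_{[s,t]}g$ and $(s,t)\mapsto-\max_{[s,t]}g$. Its mass is at most $2^{1-j}|I|^2$, and

$$N_{g+\lambda}(I',\delta)\le\mu_j([\lambda-\delta,\lambda+\delta])\qquad\text{whenever }|I'|\le2^{-j}|I|.$$

By Lebesgue's differentiation theorem for measures, $\mu_j([\lambda-\delta,\lambda+\delta])/(2\delta)$ converges for almost every $\lambda$. Its limit $p_j(\lambda)$ satisfies $\int p_j\le\mu_j(\mathbb R)$. Hence $\sum_{j\ge0}p_j(\lambda)<\infty$ almost everywhere. Since $\Lambda(g+\lambda,I')\le2p_j(\lambda)$, the claim follows. $\square$

**Proposition V.2.** *Let $f$ be continuous with $f(0)\neq0$, and let $n$ be given by (10). Then $f+n$ is almost surely tame on $[0,T]$, for every $T$.*

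**Proof.** Put $g=f+n$ and fix $0<a<T$. Choose a smooth $\varphi$ that vanishes near $0$ and equals $1$ on $[a,T]$. Since $1/G$ is a polynomial plus a proper transfer function, $\varphi=k\ast\theta$ for some continuous $\theta$.

By the Cameron–Martin theorem, the laws of $g$ and $g+\lambda\varphi$ on $[0,T]$ are equivalent for every $\lambda$. By Proposition V.1 and Fubini's theorem, there is a $\lambda$ for which $g+\lambda\varphi$ is almost surely tame on $[a,T]$. So almost surely $g$ is tame on $[a,T]$, for all rational $0<a<T$.

For such a path, choose a rational $a<T/2$ with $g\neq0$ on $[0,2a]$. An interval of length at most $a$ lies either in $[a,T]$ or in $[0,2a]$, and in the second case $\Lambda=0$.

Finally, for small $\delta$, if a pair $(s,t)$ with $s<a$ is counted by $N_g([0,T],\delta)$, then so is $(s+a,t)$. Hence $\Lambda(g,[0,T])\le2\Lambda(g,[a,T])<\infty$. $\square$

### B. Almost sure existence, uniqueness and Lipschitz dependence

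**Theorem V.1.** *Fix $x_0$, a continuous $r$ with $r(0)+Cx_0\neq0$, and a measurable, locally bounded $d$. Let $n$ be the noise (10). Assume one of the following:*

*(a) $q\le\nu$, with any reset compensator;*

*(b) the compensator is right reset and $r,d\in C^\infty[0,\infty)$, with any $q$.*

*Then, with probability one, the reset control system with reference $r+n$ has a regular solution on $[0,\infty)$. This solution is Lipschitz robust, and it is the only solution on every interval $[0,T]$.*

**Proof.** By Theorem IV.2 and Proposition IV.1, it suffices to construct a regular solution.

One observation is used in both cases. Suppose that $W$ is a Brownian motion for a filtration $(\mathcal F_t)$, that $a$ is a finite stopping time, and that $x(a)$ is $\mathcal F_a$-measurable. By linearity of the base loop,

$$\tilde e_a(t)=f_a(t)+\int_a^tk_1(t-s)\,dW(s),\qquad t\ge a. \tag{11}$$

Here $f_a$ is continuous and $\mathcal F_a$-measurable, with $f_a(a)=e(a)$. The kernel $k_1$ is the impulse response of $G/(1+PR_b)$, which also has relative degree $q$. The increments of $W$ after $a$ are independent of $\mathcal F_a$.

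*Case (a).* The idea is to choose the error first, and then compute the noise that produces it.

For a continuous input $e$, let $R[e]$ be the output of the reset compensator in open loop. The compensator state solves an equation of the form (2), with $Z=\{e=0\}$ known in advance. So $R$ is a causal Borel map, and on $[0,T]$ it satisfies $|R[e](t)|\le c_T(1+\|e\|_{[0,t]})$.

Let $p$ be the impulse response of the plant, and put $f(t)=r(t)-C_p\exp(A_pt)x_p(0)-(p\ast d)(t)$. A continuous $e$ is the error of a solution for the noise path $W$ if and only if

$$e=f+\mathcal GW-p\ast R[e]. \tag{12}$$

Since $q\le\nu$, the transfer function $H=P/G$ is proper. It acts causally and boundedly on bounded signals over bounded intervals, and $p\ast u=k\ast(Hu)$. For a continuous path $V$ with $V(0)=0$, define

$$e_V=f+\mathcal GV,\qquad \theta_V=H\,R[e_V],\qquad \Psi(V)(t)=V(t)+\int_0^t\theta_V(s)\,ds.$$

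Then $\mathcal G\Psi(V)=\mathcal GV+p\ast R[e_V]$. By (12), $e_V$ is the error of a solution $x_V$ for the noise path $W=\Psi(V)$. This solution depends causally on $V$.

The functional $\theta_V$ is progressively measurable, and $|\theta_V(t)|\le c_T(1+\|V\|_{[0,t]})$ on $[0,T]$. Under exactly these two conditions, the theorems of Beneš and Girsanov [17, Section 3.5] give a probability measure $Q$ on path space with the following properties:

- on each $\mathcal F_T=\sigma(V(s):s\le T)$, the measure $Q$ is equivalent to Wiener measure;
- under $Q$, the process $W=\Psi(V)$ is an $(\mathcal F_t)$-Brownian motion.

Under Wiener measure, $e_V$ is almost surely tame on every $[0,T]$, by Proposition V.2. It is also almost surely nonzero at all rational times. By the first property, both statements hold $Q$-almost surely.

By the second property, (11) applies to $x_V$ under $Q$. Apply Proposition V.2 with the kernel $k_1$, conditionally on $\mathcal F_a$. It shows that, $Q$-almost surely, $\tilde e_a$ is tame on $[a,T]$ for all rational $0\le a<T$.

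When these statements hold, every sufficiently fine rational partition of $[0,T]$ satisfies (6). So $x_V$ is regular for all $V$ in a Borel set $\Gamma$ with $Q(\Gamma)=1$.

The image $\Psi(\Gamma)$ is an analytic set, hence universally measurable [19]. Wiener measure is the image of $Q$ under $\Psi$, so $\Psi(\Gamma)$ has Wiener measure one. Every noise path in this set has a regular solution.

*Case (b).* Case (a) covers $q=1$, so let $q\ge2$. Almost surely, all base errors are then of class $C^{q-1}$, and their derivatives of order $q-1$ are locally Hölder continuous with exponent $1/3$. The conditions of Example IV.2 will be verified.

Put $\tau_0=0$. Given $\tau_j<\infty$ and $x(\tau_j)$, write $e_j=\tilde e_{\tau_j}$. Follow the base system up to the stopping time $\tau_{j+1}=\inf\{t>\tau_j:e_j(t)=0\}$, and reset there. Statements involving $\tau_j$ are understood on the event $\{\tau_j<\infty\}$.

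*Step 1: the one-sided derivatives are nonzero.* Let $\tilde x$ be the base solution through $x(\tau_j)$. At a zero of $e_j$, the derivatives of the error before and after a reset would be

$$g_-=\dot e_j,\qquad g_+=\dot e_j+CA(A_R\tilde x-\tilde x).$$

Given $\mathcal F_{\tau_j}$, the pair $(e_j,g_\pm)$ is Gaussian, with a representation like (11). The kernel of $e_j$ vanishes to order exactly $q-1$ at the origin. The kernel of $\tilde x$ vanishes to order at least $q$, so that of $g_\pm$ vanishes to order exactly $q-2$.

The kernels of $e_j$ and $g_\pm$ are thus linearly independent on every interval $(0,s)$. Hence the conditional density of $(e_j,g_\pm)(\tau_j+s)$ is bounded, uniformly for $s$ in a compact interval $S\subset(0,\infty)$.

Now use Bulinskaya's grid argument [18]. Consider the event that, on $\tau_j+S$, the function $e_j$ is $\ell$-Lipschitz and $g_\pm$ oscillates by at most $\kappa$ over intervals of length $h$. On this event, a common zero forces $|e_j|\le\ell h$ and $|g_\pm|\le\kappa$ at one of $O(1/h)$ grid points. This has probability at most $c\ell\kappa$.

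Let $h\to0$, then $\kappa\to0$, then $\ell\to\infty$. It follows that, almost surely, $e_j$ and $g_\pm$ have no common zero after $\tau_j$. By induction, starting from $e(0)\ne0$, the finite $\tau_j$ increase strictly, and both one-sided derivatives of $e$ are nonzero at each of them with $j\ge1$.

*Step 2: the resets do not accumulate.* Suppose that $\tau_j\uparrow t_\infty<\infty$. Put $h_j=t_\infty-\tau_j$, $I_j=[\tau_j,t_\infty]$ and $\beta=q-\frac23\ge\frac43$. By Proposition III.2 and Hölder continuity, there is a finite random $Y$ with

$$|\tilde e_{t_\infty}(t)|\le Y(t_\infty-t)^\beta,\qquad 0\le t\le t_\infty.$$

For large $j$, apply (4) twice on $I_j$. With $\theta=t_\infty$ it gives $\|e-\tilde e_{t_\infty}\|_{I_j}\le c_0Yh_j^{\beta+2}$, and hence $\|e\|_{I_j}\le2Yh_j^\beta$. With $\theta=\tau_j$ it gives $\|e-e_j\|_{I_j}\le2c_0Yh_j^{\beta+2}$. Therefore

$$|e_j(t)|\le Y(t_\infty-t)^\beta+3c_0Yh_j^{\beta+2},\qquad t\in I_j.$$

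Put $s_i=i^{-2/3}$, and choose $i=i(j)$ with $s_i\le h_j<s_{i-1}$. Then $h_j\le2s_i$ and $h_j-s_i\le3s_i^{5/2}$. Since $5\beta/2\ge\beta+2$, there is a finite random $Y'$ such that

$$|e_j(\tau_j+s_{i(j)})|\le Y's_{i(j)}^{\beta+2}\qquad\text{for all large }j. \tag{13}$$

Also, $i(j)\to\infty$.

On the other hand, by (11) the conditional standard deviation of $e_j(\tau_j+s)$ is at least $cs^{q-1/2}$ for $0<s\le1$. Let $E_j(\ell,m)$ be the event that $\tau_j<\infty$ and $|e_j(\tau_j+s_i)|\le\ell s_i^{\beta+2}$ for some $i\ge m$. Since $\beta+2-(q-\frac12)=\frac{11}6$,

$$\Pr E_j(\ell,m)\le c\ell\sum_{i\ge m}s_i^{11/6}=c\ell\sum_{i\ge m}i^{-11/9},$$

with $c$ independent of $j$.

By (13), the event $\{t_\infty<\infty,\ Y'\le\ell\}$ is contained in $\liminf_jE_j(\ell,m)$ for every $m$. Fatou's lemma and the limit $m\to\infty$ show that it is null. As $\ell$ is arbitrary, $\tau_j\to\infty$ almost surely. The solution is regular by Example IV.2. $\square$

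Apart from a single null set of noise paths, the theorem covers all $\varepsilon$-solutions at once. In particular, the perturbations may depend on the entire noise path.

### C. Stationary noise, typical references and implementations

A set of continuous functions is *prevalent* if it contains a universally measurable set all of whose translates have full measure, for one fixed Borel probability measure on $C[0,\infty)$. This is a standard meaning of "almost every" in a function space [20], [21].

**Corollary V.1.** *Fix any reset compensator, any $x_0$, and any measurable, locally bounded $d$.*

*(a) The continuous references for which the loop has a unique and Lipschitz robust solution on $[0,\infty)$ form a prevalent set.*

*(b) Let $n$ be a stationary Gaussian process with continuous paths, whose spectral density at frequency $\xi$ is at least $c(1+\xi^2)^{-\nu}$ for some $c>0$. For every continuous $r$, the loop with reference $r+n$ almost surely has a unique and Lipschitz robust solution on $[0,\infty)$.*

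**Proof.** Let $\mathcal R$ be the set of continuous references that admit a regular solution. Equation (12), with $W=0$, is a Borel condition on $(r,e)$. Definition IV.3 is built from Borel conditions by countable unions, countable intersections and projections. So $\mathcal R$ is analytic and universally measurable [19], and Fubini's theorem applies to it.

(a) Use the law of $\lambda+W$, where $\lambda$ is a standard normal variable independent of $W$. For every $r$, the initial error for the reference $r+\lambda$ is almost surely nonzero. Theorem V.1(a), with $G(s)=1/s$, gives $r+\lambda+W\in\mathcal R$ almost surely.

(b) Splitting the spectral density represents $n$, in law, as a sum of two independent stationary Gaussian processes. The first is the stationary output of $G(s)=c'/(s+1)^\nu$, for a small $c'>0$. The second has a continuous version, because both the first process and the sum have one.

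On $[0,\infty)$, the first process is (10) plus an independent Bohl function whose value at $0$ is a nondegenerate Gaussian variable. Condition on everything except $W$, and apply Theorem V.1(a). $\square$

**Corollary V.2.** *Under the assumptions of Theorem V.1, let $x^h$ be the implementation with sampled detection of period $h$, or with time regularization of length $h$. Almost surely, $\operatorname{dist}_T(x,x^h)\to0$ for every $T$. If $r$ is locally Lipschitz, the distance is $O(h^\alpha)$ for every $\alpha<\frac12$ when $q=1$, and $O(h)$ when $q\ge2$.*

**Proof.** By Example IV.1, $x^h$ is an $\omega(h)$-solution. One can take $\omega(h)$ to be the modulus of continuity of $r+n$ plus $O(h)$. Now use Lipschitz robustness. $\square$

*Example V.1.* In Example III.8 of [1], the plant is $1/(s+1)$ and the disturbance is sinusoidal. The compensator is $1/(s^2+1)$ followed by a Clegg integrator triggered by the error. That loop has ill-posed reset instants.

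Here $\nu=1$. By Corollary V.1(b), stationary Ornstein–Uhlenbeck sensor noise of arbitrarily small variance gives, for each initial condition, an almost surely unique and Lipschitz robust solution. The same noise restores existence and uniqueness for the two references of Theorem III.1(b).

## VI. Conclusions

For single-input single-output loops with a strictly proper linear plant, the zero-crossing law is not well posed for all smooth inputs. For full reset and right reset compensators, quasianalyticity is the exact dividing line among Denjoy–Carleman classes. For quasianalytic inputs, the robustness of these loops is decided by the absence of an initial jump and by the parity of the crossings that produce jumps.

For almost every continuous reference, all three of Hadamard's requirements hold, whatever the compensator. In that sense the unregularized model is both deterministic and robust to arbitrary small perturbations, and sampling and time regularization are convergent approximations of it.

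Theorem V.1 does not cover $q>\nu$ when the compensator is not right reset or the inputs are not smooth. Its exceptional set may depend on the initial condition and on the deterministic inputs. Its Lipschitz constants depend on the time horizon and on the noise path.

## Appendix

This appendix proves Theorem III.1(b). Throughout, $\sum_jM_{j-1}/M_j<\infty$.

**Proposition A.1.** *For every compact interval $I$ of positive length, there is a $\varphi\in C^\infty(\mathbb R)$ that is positive in the interior of $I$, zero elsewhere, and maximal at the midpoint, with $\|\varphi^{(j)}\|_{\mathbb R}\le K2^jM_j$ for some $K$ and all $j$.*

**Proof.** The sequence $M_{j-1}/M_j$ is nonincreasing and summable, so it is $o(1/j)$. Hence there are $\ell_0\ge\ell_1\ge\dots>0$ with sum $|I|$ and with $\ell_j=M_{j-1}/M_j$ for large $j$.

By [16, Thm. 1.3.5], the infinite convolution of the uniform densities on the intervals $[0,\ell_j]$ is smooth, and its $j$th derivative is bounded by $2^j/(\ell_0\cdots\ell_j)\le K2^jM_j$. It is symmetric and unimodal, with support $[0,|I|]$. A translate of it has the required properties. $\square$

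**Proposition A.2.** *For the loop of Example III.1, $\mathcal C\{M\}$ contains a reference with no solution on any $[0,T]$, $T>0$, and a reference with two different solutions on $[0,\frac12]$.*

**Proof.** Write $\|f\|_M=\sup_j\|f^{(j)}\|_{\mathbb R}/(3^jM_j)$. A series that converges absolutely in this norm has its sum in $\mathcal C\{M\}$. If $g$ belongs to the class, so does the reference built from it in Example III.1.

For $k\ge1$ put $t_k=2^{-k}$. Use Proposition A.1 to choose two families of functions:

- $\varphi_k$, for the interval $[t_{k+1},t_k]$, with $\int\varphi_k=1$;
- $\psi_k$, for the interval $[\frac78t_k,\frac98t_k]$, with $\max\psi_k=\psi_k(t_k)=1$.

The supports of the $\psi_k$ are disjoint.

*No solution.* Take $g=\sum_k2^{-k}\varphi_k/\|\varphi_k\|_M$ in Example III.1.

*Two solutions.* One solution will discard an amount $c_k$ at each $t_k$ with $k$ even, and the other will do so at each $t_k$ with $k$ odd. Choose $c_k>0$ with $c_{k+1}\le t_kc_k/100$. For $i\in\{0,1\}$, with congruences taken modulo $2$, define

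$$w_i(t)=\sum_{k\equiv i,\ t_k\le t}c_k\sin(t-t_k),\qquad S_k(t)=\sum_{j\ge1}c_{k+2j}\sin(t-t_{k+2j}),\qquad g_0=-\sum_k\psi_kS_k.$$

The function $S_k$ and all its derivatives are bounded by $2c_{k+2}$. By Leibniz's rule, $\|\psi_kS_k\|_M\le K_kc_{k+2}$, where $K_k$ depends only on $\psi_k$. Take the $c_k$ so small that

$$\sum_k\big(K_kc_{k+2}+c_k\|\varphi_k\|_M\big)<\infty.$$

On $[0,\frac12]$ the function $g_0+w_i$ is nonnegative, and it vanishes at $t_k$ exactly when $k\equiv i$. There are three regions to check.

- Outside the supports of the $\psi_k$, we have $g_0=0$ and $w_i\ge0$.
- On the support of $\psi_k$ with $k\equiv i$, we have $w_i\ge S_k\ge\psi_kS_k$, with equality at $t_k$.
- On the support of $\psi_k$ with $k\not\equiv i$, we have $w_i\ge c_{k+1}\sin(\frac38t_k)\ge c_{k+1}t_k/4>2c_{k+2}\ge\psi_kS_k$.

For each $k$, take $i\equiv k$ and put

$$\hat c_k=c_k-\int_{t_{k+2}}^{t_k}(g_0+w_i).$$

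The integral lies in $[0,2c_{k+2}]$. Thus $c_k/2\le\hat c_k\le c_k$, and $\hat c_k$ decreases strictly to zero. The alternating sums $a_k=\hat c_k-\hat c_{k+1}+\hat c_{k+2}-\cdots$ therefore satisfy $0<a_k\le c_k$ and $a_k+a_{k+1}=\hat c_k$.

Set $g=g_0+\sum_ka_k\varphi_k\in\mathcal C\{M\}$ and $e_i=g+w_i$. The zeros of $e_i$ in $[0,\frac12]$ are exactly $0$ and the points $t_k$ with $k\equiv i$. For these $k$, the choice of $a_k$ gives $\int_{t_{k+2}}^{t_k}e_i=c_k$.

So the discarded amount for $e_i$ is $m(t)=\sum_{k\equiv i,\ t_k\le t}c_k$, and $\cos\ast\,m=w_i$. Both $e_0$ and $e_1$ thus satisfy (3) with the same $g$, and their zero sets differ. $\square$
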